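# How much exposure noise generalized least squares needs under spatial confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized least squares (GLS) with a Gaussian process working covariance is known to be consistent under spatial confounding when the exposure contains non-spatial noise of fixed variance. We determine how far this variance $v$ can be reduced. Let $n$ locations be sampled from a density bounded away from zero and infinity on $[0,1]^d$, $d\ge2$, and let the confounder be a Matérn process of smoothness $\alpha\in(0,1)$.

Our main result is a sharp lower bound over a nonparametric class of stationary working covariances, which includes all Matérn kernels of bounded smoothness with any variance, range and nugget. The choice may depend on $n$, the locations and the true model, but not on the observed exposures or outcomes. Some such GLS estimator is consistent if and only if $v\gg n^{-\alpha}/\log n$ when $d=2$, or $v\gg n^{-2\alpha/d}$ when $d\ge3$. Regression within small cells needs only $v\gg n^{-4\alpha/(2\alpha+d)}$. Hence, over a polynomial range of noise levels, the exposure effect is estimable but all of these GLS estimators are inconsistent.

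We obtain the same exponent, up to an arbitrarily small loss, for square exponential kernels under a fixed unbounded sampling density and a very weak lower bound on the nugget. We also obtain it for data-driven selection from a large finite list of covariances that do not nearly interpolate the data.

## 1 Introduction

Spatial confounding occurs when an unmeasured function of location affects both an exposure and an outcome. The usual adjustment adds a Gaussian process (GP) or a spline to the regression, which leads to a GLS estimator of the exposure effect. Paciorek (2010) showed that the success of this adjustment depends on the fine-scale variation of the exposure. Rice (1986) and Dupont et al. (2022) studied the bias caused by smoothing.

Gilbert, Ogburn and Datta (2025) proved that GLS is consistent under infill asymptotics for every continuous confounder, provided the exposure contains independent noise of fixed positive variance. Any fixed Matérn or square exponential kernel with a positive nugget will do. They left open how the working covariance affects efficiency. Their theorem also does not say how much noise is enough, although many environmental exposures are close to being functions of location.

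Later work has treated exposures with no noise. Datta and Stein (2025) characterize when the slope between two Gaussian fields is estimable, and show that a misspecified GLS can fail where differencing succeeds. Bolin and Wallin (2024) study the bias caused by misspecified covariate smoothness. Huang (2026) determines which working smoothnesses make nugget-free GLS consistent when spectral coefficients are observed. The positive results of Datta and Stein and of Huang require confounding to vanish at high frequencies. In Huang's setting, a suitable working covariance reaches the boundary of estimability.

We show that no such conclusion holds when identification rests on exposure noise at random locations. Take a planar confounder with exponential covariance, and an exposure equal to the confounder plus noise of variance $v$. The best Matérn GLS estimator, with bounded smoothness and tuning based on the locations and the true model, is consistent exactly when
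$$v\gg n^{-1/2}/\log n .$$
The effect can be estimated as soon as $v\gg n^{-2/3}$. At $v=n^{-0.6}$, for example, no choice of range, variance and nugget repairs GLS. To our knowledge, no earlier work gives a lower bound that holds over all these choices and separates GLS from other estimators.

The estimator that beats GLS is not new. Robins et al. (2008) used unusually close pairs to estimate a noise variance at rate $n^{-4\alpha/(4\alpha+d)}$ for $\alpha<\min(1,d/4)$. Shen et al. (2020) and Aronow and Lopatto (2026) give matching lower bounds. On a grid, which has no close pairs, the optimal rate is $n^{-2\alpha/d}$ (Cai et al., 2009). Our contribution is to show that the usual stationary working covariances are held to the grid rate even when the design is random, apart from exactly one logarithm in the plane.

Section 2 specifies the data generation process and records what an unrestricted estimator can do. Section 3 gives the lower bound, shows that it is attained, and extends it to square exponential kernels and to data-driven tuning. Proofs are collected in the Supplement.

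## 2 Data generation process

### 2.1 Outcome and exposure models

Throughout, $d\ge2$ and $0<\alpha<1$. The locations $S_1,\dots,S_n$ are i.i.d. with a fixed density $f$ on $[0,1]^d$. We call $f$ *regular* if it is bounded away from zero and infinity. The data generation process (DGP) is
$$Y_i=X_i\beta^*+g(S_i)+\epsilon_i,\qquad X_i=h(S_i)+v^{1/2}\eta_i, \tag{1}$$
where $v=v_n\in(0,1]$. The locations, the pair $(g,h)$, the $\eta_i$ and the $\epsilon_i$ are mutually independent. Both noise sequences are i.i.d. and centred, with $E\eta_i^2=1$, $E\eta_i^4\le L$ and $E\epsilon_i^2\le L$. Here $L$ is a fixed, sufficiently large constant.

The functions $g$ and $h$ may be fixed or random. They are continuous and satisfy
$$Eg(s)^2\le L,\qquad E\{g(s)-g(s')\}^2\le L|s-s'|^{2\alpha}, \tag{2}$$
and likewise for $h$. This covers Hölder functions of order $\alpha$ and Matérn processes of smoothness $\alpha$. We write $x_n\gg y_n$ for $x_n/y_n\to\infty$.

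### 2.2 Spatial confounding

The lower bounds for GLS all use one example, the *reference model*. In it, $h=g$ is a centred Matérn GP with smoothness $\alpha$ and fixed variance and range, and $\eta_i,\epsilon_i$ are standard normal. The exponential covariance corresponds to $\alpha=1/2$. The confounder does not depend on $n$ or on the estimator.

### 2.3 Estimability of the exposure effect

Divide $[0,1]^d$ into $\lceil1/r\rceil^d$ equal cubes, where
$$r=\min\{n^{-1/d},\,(v/n^2)^{1/(4\alpha+d)}\}.$$
Let $\hat\beta_{\rm cell}$ be the least squares slope with a separate intercept for each cube. Put
$$e_n=\max\big\{(n^{4\alpha}v^{2\alpha+d})^{-1/(4\alpha+d)},\ (nv)^{-1/2}\big\}.$$
The following benchmark adapts the close-pair arguments cited above to a varying $v$.

**Proposition 1.** *(i) Under (1)–(2), with any sampling density, $\hat\beta_{\rm cell}-\beta^*=O_p(e_n)$ whenever $e_n\to0$.*

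*(ii) If $f$ is regular, there is $c>0$ such that, for every $n$ and $v$, every estimator has error at least $c\min(1,e_n)$ with probability at least $1/4$ under some DGP satisfying (1)–(2).*

Since $2\alpha<d$, we have $e_n\to0$ exactly when $v\gg n^{-4\alpha/(2\alpha+d)}$.

## 3 Analysis models and the limits of their estimators

### 3.1 Analysis models

A GP analysis model with stationary kernel $K$ and nugget $\tau^2\ge0$ gives
$$\hat\beta_{GLS}=\frac{X^\top\Sigma^{-1}Y}{X^\top\Sigma^{-1}X},\qquad \Sigma=\big(K(S_i-S_j)\big)_{ij}+\tau^2I,$$
where $\Sigma$ is assumed invertible. Write $K(x)=\int e^{\mathrm i\xi\cdot x}m(\xi)\,d\xi$, with $m$ even and integrable. For fixed constants $A\ge1$ and $q>0$ we use two conditions.

* **(K1)** There is a nonincreasing, right-continuous $m_0\ge0$ such that $m_0(|\xi|)\le m(\xi)\le A\,m_0(|\xi|/A)$.
* **(K2)** $m_0(2u)\ge2^{-q}m_0(u)$ for all $u>0$.

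The Matérn spectral density is a multiple of $(\phi^2+|\xi|^2)^{-\nu-d/2}$. It satisfies both conditions for every variance, every $\phi$ and every $\nu\le(q-d)/2$. The conditions allow bounded geometric anisotropy and are preserved by adding kernels. Square exponential kernels satisfy (K1) but not (K2).

A *location-based rule* chooses $(K,\tau^2)$ as a measurable function of $n$ and $S_1,\dots,S_n$. It may be designed with full knowledge of $v$, $f$ and the law of the confounder.

### 3.2 The noise threshold for GLS

Define
$$b_n=\begin{cases}n^{-\alpha}/\log n,&d=2,\\ n^{-2\alpha/d},&d\ge3.\end{cases}$$

**Theorem 1.** *Consider the reference model with a regular density, and fix $A$ and $q$. For every $\delta>0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $v\in(0,1]$ and all location-based rules satisfying (K1)–(K2),*
$$\operatorname{pr}\Big[\,|\hat\beta_{GLS}-\beta^*|\ge c\min\big\{1,\ b_n/v+(nv)^{-1/2}\big\}\Big]\ge1-\delta .$$

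The mechanism is as follows. Let $P=\Sigma^{-1}$, and let $\rho=n^{-1/d}$ be the typical spacing. The exposure noise contributes about $v\operatorname{tr}P$ to the denominator of GLS. A location with no neighbour much closer than $\rho$ contributes confounding of order at least $\rho^{2\alpha}P_{ii}$ to the numerator. To do better, GLS must move almost all of $\operatorname{tr}P$ onto close pairs.

A fraction of order $x^d$ of the locations have a neighbour within distance $x\rho$. A stationary kernel raises the weight of such a pair by a factor of order at most $x^{-2}$, because a variogram cannot vanish faster than quadratically. The product $x^{d-2}$ is small when $d\ge3$. When $d=2$ it is constant over about $\log n$ dyadic scales. The proof has to control clusters of every size, for all kernels at once.

The next result shows that the order of $b_n$ is exact, including the logarithm.

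**Theorem 2.** *Assume (1)–(2), a regular density and $v\gg b_n$. Use the Matérn kernel with $m(\xi)=(1+|\xi|^2)^{-k}$.*

*(i) If $d\ge3$, $k>d/2$ is an integer and $\tau^2=n^{1-2k/d}$, then*
$$\hat\beta_{GLS}-\beta^*=O_p\{b_n/v+(nv)^{-1/2}\}=o_p(1).$$

*(ii) If $d=2$, $k=3$ and $\tau^2=n^{-2-\gamma}$ with $0<\gamma<1-\alpha$, then*
$$\hat\beta_{GLS}-\beta^*=O_p\{b_n/v+(n^{1-\gamma}v)^{-1/2}\}=o_p(1).$$

**Corollary 1.** *In the reference model with a regular density, some location-based rule satisfying (K1)–(K2), for some fixed $A$ and $q$, is consistent if and only if $v\gg b_n$. If this condition fails, each such rule is also inconsistent conditionally on almost every sample path of $g$.*

The failure therefore occurs for fixed continuous confounders as well as random ones. Because $4\alpha/(2\alpha+d)>2\alpha/d$, it occurs throughout a polynomial range of $v$ in which $\hat\beta_{\rm cell}$ is consistent.

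There is also a loss when $v$ is fixed, as in Gilbert et al. (2025). For $\alpha<d/4$, Theorems 1 and 2, with $\gamma$ small, show that the best GLS rate in this class is exactly $b_n$. Proposition 1 gives the polynomially faster rate $n^{-4\alpha/(4\alpha+d)}$.

### 3.3 Square exponential and other smooth kernels

Condition (K2) can be dropped if the sampling density is allowed a mild singularity. Such densities are permitted both in Gilbert et al. (2025) and in Proposition 1(i).

**Theorem 3.** *Fix $A$ and $\varepsilon>0$. There are $\kappa>0$ and a fixed sampling density with support $[0,1]^d$ for which the following holds in the reference model. For every $\delta>0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $v\in(0,1]$ and all location-based rules satisfying (K1) and $\tau^2\ge K(0)\exp(-n^\kappa)$,*
$$\operatorname{pr}\big\{|\hat\beta_{GLS}-\beta^*|\ge c\min(1,\ n^{-2\alpha/d-\varepsilon}/v)\big\}\ge1-\delta .$$

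This covers square exponential kernels of any range, and Matérn kernels whose smoothness grows with $n$. The nugget-to-variance ratio may decay faster than every power of $n$.

### 3.4 Data-driven working covariances

In practice the covariance is fitted to the data. The next result allows arbitrary selection from a list of candidates, which need not be stationary. Its main restriction is that the spatial term leaves a fixed fraction of the degrees of freedom to the residuals.

**Proposition 2.** *Consider the reference model with a regular density and $v=o(n^{-2\alpha/d})$. Let $\Sigma_j=K_j+\tau_j^2I$, $j\le J_n$, depend only on $n$ and the locations, with $K_j\succeq0$ and $\tau_j>0$. Suppose that $\log J_n=o(n^{1-2\alpha/d})$ and that $\operatorname{tr}(K_j\Sigma_j^{-1})\le(1-\gamma)n$ for a fixed $\gamma>0$. Then the corresponding GLS estimators satisfy*
$$\max_{j\le J_n}|\hat\beta_j-(\beta^*+1)|\to_p0 .$$

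The value $\beta^*+1$ is also the limit of unadjusted least squares in this model. Selecting from the list by likelihood or cross-validation, or averaging over it with posterior weights, thus removes none of the confounding asymptotically.

## 4 Conclusion

The consistency theorem of Gilbert et al. (2025) extends to vanishing exposure noise when $v\gg b_n$, provided the covariance is tuned suitably. Within the class of Theorem 1 it extends no further. The data still identify the effect well below this level, through close pairs that these kernels cannot weight heavily enough. The cell estimator does use those pairs. It is a limit of GLS estimators with independent cell-level random effects of diverging variance, so the obstacle lies in the choice of covariance class.

Our results are asymptotic, and several cases remain open. We do not treat $d=1$. For fits that nearly interpolate the data, we do not cover kernels outside (K1), square exponential kernels under a regular density, or tuning that uses the exposures or outcomes.

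# Supplementary materials

Constants $c,C>0$ may change between lines. They depend on the fixed model parameters, but not on $n$, $v$ or the rule. We write $S$ for the set of locations and $g,h$ also for the vectors of values there. Put $\rho=n^{-1/d}$. For a positive semidefinite matrix $P$, put $\hat\beta_P=X^\top PY/X^\top PX$.

For $a\in\mathbb R^n$ let $\hat a(\xi)=\sum_la_le^{\mathrm i\xi\cdot S_l}$. With $P=\Sigma^{-1}$,
$$a^\top\Sigma a=\tau^2|a|^2+\int|\hat a|^2m,\qquad z^\top Pz=\sup_{a\ne0}\frac{(a^\top z)^2}{a^\top\Sigma a},\qquad P_{ii}=\sup_{a\neq0}\frac{a_i^2}{a^\top\Sigma a}. \tag{3}$$

Under (K1), define
$$V(t)=\tau^2+\int_{|\xi|>1/t}m_0(|\xi|)\,d\xi,$$
and let $\mu$ be the measure on $(0,\infty)$ with $\mu((u,\infty))=m_0(u)$. Fubini's theorem gives
$$c\{V(t)-\tau^2\}\le\int_{u>1/t}u^d\,\mu(du)\le CK(0). \tag{4}$$

A location is *$t$-isolated* if no other location lies within distance $t$. We fix a smooth, even, positive definite function $\psi$ supported in the unit ball, with $\psi(0)=1$.

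We use the Efron–Stein inequality in the form $\operatorname{var}Z\le\sum_iE(Z-Z^{(i)})^2$, where $Z$ is a function of the locations and $Z^{(i)}$ is computed without $S_i$ (Boucheron et al., 2013, Theorem 3.1).

## S1 Estimability: Proof of Proposition 1

*Part (i).* We have $\hat\beta_{\rm cell}=\hat\beta_P$, where $P$ is the projection that subtracts cell means. Its trace $T$ is $n$ minus the number of occupied cells. Comparing each value of $g$ with the first value in its cell gives $E(g^\top Pg\mid S)\le Cr^{2\alpha}T$, and the same holds for $h$.

Let $M=\lceil 1/r\rceil^d\ge n$, and let $p_1,\dots,p_M$ be the cell probabilities. By convexity and Bonferroni's inequality,
$$ET=\sum_{j=1}^M\{np_j-1+(1-p_j)^n\}\ge\binom n2M^{-1}-\binom n3M^{-2}\ge cn^2r^d .$$
Deleting a location changes $T$ by one if it shares its cell, and otherwise leaves $T$ unchanged. At most $2T$ locations share a cell, so $\operatorname{var}T\le2ET$.

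The choice of $r$ gives $r^{2\alpha}/v\le e_n$ and $(n^2r^dv)^{-1/2}=e_n$. In particular $ET\to\infty$, and hence $T\ge cn^2r^d$ with probability tending to one. Lemma 1 below, with $b=r^{2\alpha}$ and $n_*=n^2r^d$, gives the claim.

*Part (ii).* Take standard normal noises. By Pinsker's inequality, it suffices to find two DGPs with slopes $\pm c\min(1,e_n)$ and Kullback–Leibler divergence at most $1/2$. With $g=h=0$ and slopes $\pm c(nv)^{-1/2}$, the divergence is $2c^2$. This handles the second term of $e_n$.

For the first term, put $u=\min\{1,(n^{4\alpha}v^{2\alpha+d})^{-1/(4\alpha+d)}\}$ and $t=(uv)^{1/(2\alpha)}$. Let $Z$ be a centred GP with covariance $\psi\{(s-s')/t\}$, and let $\Gamma$ be its covariance matrix at $S$. Set
$$\beta^*=\pm cu,\qquad h=t^\alpha Z,\qquad g=\mp c(1+u)h .$$
Condition (2) holds because $1-\psi(x)\le C\min(1,|x|^2)$. The data are
$$X=v^{1/2}(\eta+u^{1/2}Z),\qquad Y=\pm cuv^{1/2}(\eta-u^{-1/2}Z)+\epsilon .$$

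The law of $(S,X)$ is the same for both signs. Given $(S,X)$, the vector $Y$ is Gaussian with a common covariance $\succeq I$ and mean $\pm cu(I-\Gamma)(I+u\Gamma)^{-1}X$. The divergence is therefore at most
$$2c^2u^2v\,E\operatorname{tr}(I-\Gamma)^2\le Cc^2u^2v\,n^2t^d\le Cc^2,$$
where the last step uses the definition of $u$. Take $c$ small. ∎

**Lemma 1.** *Assume (1)–(2). Let $P\succeq0$ depend only on $S$, with $T=\operatorname{tr}P>0$ with probability tending to one. Let $b$ and $n_*$ be deterministic sequences with $b/v\to0$ and $n_*v\to\infty$. If $g^\top Pg+h^\top Ph=O_p(bT)$ and $\|P\|=O_p(T/n_*)$, then*
$$\hat\beta_P-\beta^*=O_p\{b/v+(n_*v)^{-1/2}\}.$$

*Proof.* Given $S$, the form $\eta^\top P\eta$ has mean $T$ and variance at most $C\operatorname{tr}P^2\le C\|P\|T$. The triangle inequality for the seminorm defined by $P$ then gives $X^\top PX=vT\{1+o_p(1)\}$.

The numerator of the error is
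$$h^\top Pg+v^{1/2}\eta^\top Pg+h^\top P\epsilon+v^{1/2}\eta^\top P\epsilon .$$
The first term is $O_p(bT)$. Given $(S,g,h)$, the other three are centred, with variances at most $C\|P\|(v\,g^\top Pg+h^\top Ph+vT)=O_p(vT^2/n_*)$. Divide by $vT$. ∎

## S2 Lower bound for GLS: Proof of Theorem 1

Let $G$ be the covariance matrix of $g$ given $S$, and put
$$B=\frac{\operatorname{tr}(GP)}{\operatorname{tr}P},\qquad n_e=\frac{(\operatorname{tr}P)^2}{\operatorname{tr}P^2}\le n. \tag{5}$$
By Lemma 2 below, it suffices to show that $B\ge cb_n$ on an event of probability at least $1-\delta/2$ determined by the locations. Fix an integer $k$ with $2k>q$, and take $R=c_0\rho$ and $W_1,\dots,W_n$ from Lemma 4.

*Step 1: an upper bound on every weight.* Let $u>1/R$, and let $U$ be the function of Lemma 4 for $t=1/u$. Then $a_i=\sum_la_lU\{u(S_l-S_i)\}$. Fourier inversion and the Cauchy–Schwarz inequality give
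$$u^da_i^2\le CW_i\int|\hat a(\xi)|^2(1+|\xi|/u)^{-2k}\,d\xi . \tag{6}$$
Splitting the range $u\le|\xi|$ dyadically and using (K2),
$$\int(1+|\xi|/u)^{-2k}\mu(du)\le m_0(|\xi|)+\sum_{j\ge0}2^{-2kj}m_0(2^{-j-1}|\xi|)\le Cm_0(|\xi|).$$

Now integrate (6) against $\mu$ over $u>1/R$, use (4), and add the inequality $\tau^2a_i^2\le\tau^2|a|^2$. This yields $V(R)a_i^2\le CW_i\,a^\top\Sigma a$. By (3),
$$\operatorname{tr}P\le C\sum_iW_i/V(R). \tag{7}$$

*Step 2: a lower bound on the weight of isolated locations.* Let $M-1$ be the dimension of the space of polynomials of degree less than $k$. Fix $M$ disjoint closed balls in the open unit cube. Divide the domain into $\lceil n^{1/d}\rceil^d$ equal cells, and place scaled copies of the balls in each. Call a cell *good* if it contains exactly one location in each ball and no other location.

Each cell is good with probability at least $c$. Deleting a location changes the number of good cells by at most one, so this number has variance at most $n$. With probability tending to one there are thus at least $cn$ good cells. Their locations are $c\rho$-isolated.

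In a good cell, choose a unit vector $a$ supported on its $M$ locations that annihilates polynomials of degree less than $k$. Taylor's theorem gives $|\hat a(\xi)|\le C\min\{1,(R|\xi|)^k\}$. Conditions (K1)–(K2) give $m(\xi)\le Cm_0(|\xi|)$. They also give $m_0(w)\le C(Rw)^{-q}m_0(2/R)$ for $w\le1/R$. Hence
$$\int_{|\xi|\le1/R}(R|\xi|)^{2k}m_0(|\xi|)\,d\xi\le CR^{-d}m_0(2/R)\le CV(R),$$
and so $a^\top\Sigma a\le CV(R)$. By (3), the weights $P_{ii}$ in the cell sum to at least $c/V(R)$. Summing over good cells,
$$\sum_{i:\ S_i\text{ is }c\rho\text{-isolated}}P_{ii}\ge cn/V(R). \tag{8}$$

*Step 3: conclusion.* Lemma 3, (7) and (8) give
$$B\ge c\rho^{2\alpha}n\Big/\sum_iW_i .$$
The right side involves neither the kernel nor the nugget.

If $d\ge3$, Lemma 4 gives $\sum_iW_i=O_p(n)$. If $d=2$, it gives $\operatorname{pr}(\max_iW_i>n^2)\le C/n$ and $E\min(W_i,n^2)\le C\log n$, so $\sum_iW_i=O_p(n\log n)$. In both cases $B\ge cb_n$ with the required probability. ∎

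**Lemma 2.** *In the reference model, let $P\succeq0$ be nonzero and depend only on $S$, and define $B,n_e$ by (5). For $0<t<1$,*
$$\operatorname{pr}\Big[|\hat\beta_P-\beta^*|<\tfrac13t^2\min\{1,\ B/v+(n_ev)^{-1/2}\}\ \Big|\ S\Big]\le Ct^{1/2}.$$

*Proof.* Condition on $S$. The error is $N/D$, where $N=X^\top P(g+\epsilon)$ and $D=X^\top PX$. We have $ED=(B+v)\operatorname{tr}P$ and
$$EN^2=E(X^\top Pg)^2+E|PX|^2\ge(\operatorname{tr}GP)^2+v\operatorname{tr}P^2=(B^2+v/n_e)(\operatorname{tr}P)^2 .$$

Carbery and Wright (2001, Theorem 8) show that a nonzero polynomial $N$ of degree at most two in a Gaussian vector satisfies $\operatorname{pr}\{|N|\le t(EN^2)^{1/2}\}\le Ct^{1/2}$, with $C$ absolute. Markov's inequality gives $\operatorname{pr}(D>ED/t)\le t$. Outside these two events,
$$\frac{|N|}{D}\ge\frac{t^2}{\sqrt2}\,\frac{B+(v/n_e)^{1/2}}{B+v}.$$
The claim follows from $B+v\le2\max(B,v)$. ∎

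**Lemma 3.** *In the reference model, let $0<t\le1$, and let $D_t$ be the coordinate projection onto the $t$-isolated locations. Then $G\succeq ct^{2\alpha}D_t$.*

*Proof.* The Fourier transform of $\psi$ decays faster than every power. The spectral density of $\psi(\cdot/t)$ is therefore at most
$$Ct^d(1+t|\xi|)^{-2\alpha-d}\le Ct^{-2\alpha}(1+|\xi|)^{-2\alpha-d}.$$
Comparison with the Matérn spectral density gives $G\succeq ct^{2\alpha}\big(\psi\{(S_i-S_j)/t\}\big)_{ij}$. The last matrix is positive semidefinite and block diagonal, with an identity block on the isolated locations. ∎

The next lemma builds cardinal functions as products of affine factors. Aronow and Lopatto (2026) use such products, with a three-point refinement that removes logarithms, to construct priors for variance estimation. Bounding inverse kernel matrices through Fourier minorants, as in Step 1, goes back to Narcowich and Ward (1991).

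**Lemma 4.** *Fix an integer $k\ge1$ and a bounded density $f$. There are $c_0>0$ and variables $W_i\ge1$, depending only on $S$, with the following properties. Put $R=c_0\rho$, and let $N_i$ count the other locations within distance $R$ of $S_i$.*

*(a) For every $0<t\le R$ there is a smooth $U$, supported in the ball of radius $1/2$, such that $U\{(S_l-S_i)/t\}=1\{l=i\}$ for all $l$, and $(N_i+1)\|U\|_{H^k}^2\le W_i$. Here $H^k$ is the $L^2$ Sobolev space of order $k$.*

*(b) If $d\ge3$, then $EW_i\le C$. If $d=2$, then $\operatorname{pr}(W_i>T)\le C/T$ for all $T>0$.*

*Proof.* Write $N=N_i$. Let $x_1,\dots,x_N$ be the vectors $(S_l-S_i)/R$ of the neighbours, ordered so that their lengths satisfy $r_1\le\dots\le r_N\le1$. Let $\vartheta$ be the angle between $x_1$ and $x_2$. Set $W_i=C_1$ if $N=0$, and otherwise
$$W_i=C_1^{N+1}r_1^{-2}H,\qquad H=\begin{cases}1,&N=1,\\ \min(r_2^{-2},\sin^{-2}\vartheta)\prod_{l\ge3}r_l^{-2},&N\ge2.\end{cases}$$
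The constant $C_1\ge1$ will depend only on $d$ and $k$.

(a) Put $y_l=Rx_l/t$, so that $|y_l|\ge r_l$. The indices with $|y_l|\le1$ form an initial segment. Take a fixed smooth function supported in the ball of radius $1/2$ and equal to one at the origin. Multiply it by $1-y\cdot y_l/|y_l|^2$ for each $l$ in that segment. The product has the required values, and each factor has $C^k$ norm at most $C/r_l$ on the unit ball.

If the segment has at least two members, the first two factors may instead be replaced by the single factor $1-w\cdot y$, where $w\cdot y_1=w\cdot y_2=1$. Taking $w$ in the span of $y_1,y_2$ gives $|w|\le2/(r_1|\sin\vartheta|)$. Choose the better construction. The $C^k$ norm is submultiplicative up to a constant, so (a) holds for large $C_1$.

(b) Put $p=c_0^d\sup f$. Given $S_i$, the other vectors $(S_l-S_i)/R$ are independent, with densities at most $p/n$. For $d\ge3$,
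$$EW_i\le C_1\Big(1+\frac{C_1p}{n}\int_{|x|\le1}|x|^{-2}dx\Big)^{n-1}\le C .$$

For $d=2$ and $N\ge1$,
$$\operatorname{pr}(W_i>T,\ N_i=N)\le p^N\int_{r_1\le\dots\le r_N\le1}1\{r_1^2<C_1^{N+1}H/T\}\,dx_1\cdots dx_N .$$
The factor $H$ depends on $x_1$ only through its direction. The radial integral in $x_1$ is therefore at most $C_1^{N+1}H/(2T)$. For $N\ge2$, the angular integral is controlled by
$$\int_0^{2\pi}\min(r_2^{-2},\sin^{-2}\vartheta)\,d\vartheta\le C/r_2 .$$

Now integrate $x_2,x_3,\dots$ in order, using $\int_{|x_l|\le r_{l+1}}r_l^{-1}dx_l=2\pi r_{l+1}$, with $r_{N+1}=1$. Each step turns the next factor $r_{l+1}^{-2}$ into $2\pi r_{l+1}^{-1}$. For every $N\ge1$, the probability is thus at most $C(2\pi C_1p)^N/T$. Choose $c_0$ so that $2\pi C_1p\le1/2$, and sum over $N$. The case $N=0$ contributes at most $C_1/T$. ∎

## S3 Sharpness: Proofs of Theorem 2 and Corollary 1

For the kernel of Theorem 2, (3) and the Cauchy–Schwarz inequality give, for every smooth compactly supported $F$,
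$$z^\top Pz\le C\|F\|_{H^k}^2+\tau^{-2}\sum_i\{z_i-F(S_i)\}^2. \tag{9}$$

Extend $g$ to $\mathbb R^d$ by composing it with the projection onto the cube, which preserves (2). Let $g^{(t)}$ be its convolution with a smooth compactly supported probability density at scale $t\le1$. Derivatives of that density integrate to zero, so (2) gives
$$E\{g(s)-g^{(t)}(s)\}^2\le Ct^{2\alpha},\qquad E|\nabla^lg^{(t)}(s)|^2\le Ct^{2\alpha-2l}\quad(1\le l\le k). \tag{10}$$
Let $g_0$ be $g^{(\rho)}$ multiplied by a fixed smooth cutoff equal to one on the cube. Then $E\|g_0\|^2_{H^k}\le C\rho^{2\alpha-2k}$. Every bound for $g$ below also holds for $h$.

### S3.1 Proof of Theorem 2(i)

Here $\tau^2=\rho^{2k-d}$. Applying (9) with $F=g_0$ gives $Eg^\top Pg\le Cn\rho^{2\alpha}/\tau^2$.

The kernel satisfies (K1)–(K2), and $V(R)\le C\tau^2$. By (8), $\operatorname{tr}P\ge cn/\tau^2$ with probability tending to one. Since $\|P\|\le\tau^{-2}$, Lemma 1 applies with $b=\rho^{2\alpha}$ and $n_*=n$. ∎

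### S3.2 Proof of Theorem 2(ii)

Now $\rho^2=1/n$ and $\tau^2=\rho^4n^{-\gamma}$. We prove that
$$\operatorname{pr}(\operatorname{tr}P\ge c\rho^{-4}n\log n)\to1,\qquad Eg^\top Pg\le Cn\rho^{2\alpha-4}. \tag{11}$$
Since $\|P\|\le\rho^{-4}n^\gamma$, Lemma 1 then applies with $b=b_n$ and $n_*=n^{1-\gamma}$.

*The trace.* We use pair differences corrected by local polynomial interpolation, as in the variance estimator of Aronow and Lopatto (2026); see also Dobriban et al. (2026).

Fix six small disjoint discs in the unit square such that quadratic interpolation at one point from each has uniformly bounded cardinal polynomials. Place scaled copies in each of $\lceil n^{1/2}\rceil^2$ equal cells. For integers $j$ with $1\le4^j\le n^\gamma$, let $Z_j$ count the cells that contain a location in each disc and two further locations within distance $2^{-j}\rho$ of each other.

Considering cells with exactly eight locations gives $EZ_j\ge cn4^{-j}$. Deleting a location lowers $Z_j$ by zero or one, and at most $8Z_j$ deletions lower it. Hence $\operatorname{var}Z_j\le8EZ_j$. By Chebyshev's inequality, $Z_j\ge cn4^{-j}$ for all these $j$, except with probability $O(n^{\gamma-1})$.

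In a counted cell, let $x,y$ be the close pair, and let $\mathcal I$ denote quadratic interpolation at the six other chosen locations. The functional
$$F\mapsto(F-\mathcal IF)(y)-(F-\mathcal IF)(x)$$
has a coefficient vector $a$ with $|a|\le C$ and with coefficient one at $y$.

Take $F(s)=e^{\mathrm i\xi\cdot s}$. If $\rho|\xi|\le1$, subtracting the quadratic Taylor polynomial shows that $|\nabla(F-\mathcal IF)|\le C\rho^2|\xi|^3$ on the cell. If $\rho|\xi|>1$, this gradient is at most $C|\xi|$. Consequently
$$a^\top\Sigma a\le C\tau^2+C4^{-j}\rho^2\int\frac{\min(\rho^4|\xi|^6,|\xi|^2)}{(1+|\xi|^2)^3}\,d\xi\le C4^{-j}\rho^4 .$$

By (3), the cell contributes at least $c4^j\rho^{-4}$ to $\operatorname{tr}P$. For any one cell, the sum of $4^j$ over the values of $j$ at which it is counted is at most $4/3$ times the largest term. Hence
$$\operatorname{tr}P\ge c\rho^{-4}\sum_j4^jZ_j\ge c\rho^{-4}n\log n .$$

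*The confounder.* For $j\ge1$ put $t_j=2^{-j}\rho$ and $g_j=g^{(t_j)}-g^{(2t_j)}$. By continuity, $g=\sum_{j\ge0}g_j$ on the cube. By (10), $E|\nabla^lg_j(s)|^2\le Ct_j^{2\alpha-2l}$ for $0\le l\le3$ and $j\ge1$.

Apply Lemma 4 with $k=3$ and $t=R$, and write $u_i(s)=U\{(s-S_i)/R\}$ for the function attached to $S_i$. At any point in the support of $u_i$, at most $N_i+1$ of these functions are nonzero. Therefore
$$\Big\|\sum_iz_iu_i\Big\|_{H^3}^2\le C\rho^{-4}\sum_iz_i^2W_i. \tag{12}$$

Let $\mathcal B_j=\{i:W_i>2^{6j}\}$. Lemma 4(b) gives
$$E|\mathcal B_j|\le Cn2^{-6j},\qquad E\sum_{i\notin\mathcal B_j}W_i\le Cnj .$$
Smooth, at scale $\rho$, the indicator of the $2\rho$-neighbourhood of the locations in $\mathcal B_j$. This gives a function $\chi_j$ with values in $[0,1]$ that equals one at those locations. It satisfies $|\nabla^l\chi_j|\le C\rho^{-l}$, and its support has area at most $C\rho^2|\mathcal B_j|$.

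The function
$$F_j=\chi_jg_j+\sum_{i\notin\mathcal B_j}\{1-\chi_j(S_i)\}\,g_j(S_i)\,u_i$$
agrees with $g_j$ at every location. Since $g$ is independent of $S$, (12) gives
$$E\|F_j\|_{H^3}^2\le Ct_j^{2\alpha-6}\rho^2n2^{-6j}+Ct_j^{2\alpha}\rho^{-4}nj\le Cn\rho^{2\alpha-4}\,j2^{-2\alpha j}.$$
Also $E\|g_0\|^2_{H^3}\le Cn\rho^{2\alpha-4}$. Apply (9) to each $g_j$ and sum by Minkowski's inequality. As $\sum_jj^{1/2}2^{-\alpha j}<\infty$, this proves (11). ∎

### S3.3 Proof of Corollary 1

Sufficiency is Theorem 2. If $v\gg b_n$ fails, then $v\le Cb_n$ along a subsequence, and Theorem 1 rules out consistency.

Suppose that a rule were nevertheless conditionally consistent on a set of paths of probability $p>0$. Fatou's lemma would give $\liminf_n\operatorname{pr}(|\hat\beta_{GLS}-\beta^*|<t)\ge p$ for every $t>0$. Along the subsequence, this contradicts Theorem 1 with $\delta=p/2$. ∎

## S4 Smooth kernels: Proof of Theorem 3

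Without (K2), the function $V$ may change enormously between nearby scales, so the upper and lower bounds on the weights no longer match. We instead compare the weights in each region with those in a slightly denser region.

Choose $\lambda\in(0,1)$ and an integer $J\ge3$ such that $2\alpha/(d-\lambda)+2/J<2\alpha/d+\varepsilon$. Let $f(s)\propto|s|_\infty^{-\lambda}$, so that $\operatorname{pr}(|S_1|_\infty\le x)=x^{d-\lambda}$. Put $\theta=\lambda/\{Jd(d-\lambda)\}$ and $\kappa=\theta/9$. For $0\le j\le J$ define
$$R_j=n^{-j/\{J(d-\lambda)\}},\qquad n_j=n^{1-j/J},\qquad \rho_j=R_jn_j^{-1/d}=n^{-1/d-j\theta},$$
and put $t_j=\rho_jn^{\theta/2}$ and $V_j=V(t_j)$.

Then $nf(s)\le C\rho_j^{-d}$ whenever $|s|_\infty\ge R_j/4$. Let $T_0$ be the sum of $P_{ii}$ over the $\rho_J$-isolated locations. All events and $O_p$ factors below depend only on the locations, and not on the rule.

*Step 1: with probability tending to one, $T_0\ge cn_j/V_j$ for $1\le j\le J-1$.*

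The number of locations in $[R_j/2,R_j]^d$ is binomial with mean of order $n_j\to\infty$. The expected number of them that are not $\rho_J$-isolated is at most $Cn_j(\rho_J/\rho_j)^d=o(n_j)$. So, with probability tending to one, the isolated ones form a set $I_j$ of size at least $cn_j$.

Let $D=\lfloor(|I_j|/2)^{1/d}\rfloor$. Let $\Pi$ be the orthogonal projection onto the vectors supported on $I_j$ that annihilate polynomials of degree less than $D$. Its rank is at least $|I_j|-D^d\ge|I_j|/2$.

For $|\xi|\le A/t_j$ and $s\in[0,R_j]^d$, the Taylor polynomial of $e^{\mathrm i\xi\cdot s}$ of degree $D-1$ has error at most
$$(e|\xi\cdot s|/D)^D\le(Cn^{-\theta/2})^D\le e^{-D}.$$
Using (K1) for the remaining frequencies,
$$\operatorname{tr}(\Pi\Sigma)\le|I_j|\Big\{\tau^2+K(0)e^{-2D}+\int_{|\xi|>A/t_j}m\Big\}\le C|I_j|V_j .$$
Here $K(0)e^{-2D}\le\tau^2$ because $D\ge cn^{1/(Jd)}\gg n^\kappa$. The Cauchy–Schwarz inequality now gives
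$$T_0\ge\operatorname{tr}(\Pi P)\ge(\operatorname{tr}\Pi)^2/\operatorname{tr}(\Pi\Sigma)\ge cn_j/V_j .$$

*Step 2: for $1\le j\le J-2$, the weights in the shell $R_j<|s|_\infty\le R_{j-1}$ sum to at most $O_p(n_{j-1})/V_{j+1}$.*

Put $\ell=\rho_jn^{-\theta/4}$. For $S_i$ in the shell, call the other locations within distance $\ell$ its neighbours. Define
$$\widetilde W_i=\prod_{\text{neighbours }l}\big(2\ell/|S_l-S_i|\big)^2\ge1 .$$

The expected number of neighbours is at most $Cn^{-d\theta/4}$. Fix an integer $M>4/(d\theta)$. By union bounds, with probability tending to one no location in the shell has more than $M$ neighbours, and none has a neighbour within distance $n^{-2}$. Since $d\ge2$,
$$E\big[\widetilde W_i\,1\{\text{no neighbour within }n^{-2}\}\mid S_i\big]\le(1+Cn^{-1-d\theta/4}\log n)^{n}\le2$$
for large $n$. The sum of $\widetilde W_i$ over the shell is therefore $O_p(n_{j-1})$.

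Fix a real function $\chi$ with $\chi(0)=1$, with Fourier transform supported in $|\xi|\le1/2$, and with $|\chi(x)|\le C\exp(-|x|^{1/2})$. The classical product $\prod_{p\le d}\prod_{l\ge1}\operatorname{sinc}(cx_p/l^{3/2})$, with $c$ small, has these properties.

For each neighbour, let $\omega_l$ have length $1/\ell$ and the direction of $S_i-S_l$. For $u>1/t_{j+1}=n^{\theta/4}/\ell$, put
$$U(s)=\chi\{u(s-S_i)\}\prod_{\text{neighbours }l}\frac{\sin\{\omega_l\cdot(s-S_l)\}}{\sin\{\omega_l\cdot(S_i-S_l)\}} .$$
This function equals one at $S_i$ and vanishes at the neighbours. Its Fourier transform is supported in $|\xi|\le u/2+M/\ell<u$.

The product of sine ratios is bounded by $\widetilde W_i^{1/2}$. So $\|U\|_{L^2}^2\le C\widetilde W_iu^{-d}$, and $U^2\le C\widetilde W_i\exp(-2n^{\theta/8})$ at all locations farther than $\ell$ from $S_i$. It follows that, for every $a\in\mathbb R^n$,
$$a_i^2\le C\widetilde W_i\Big\{u^{-d}\int_{|\xi|<u}|\hat a|^2+n\exp(-2n^{\theta/8})|a|^2\Big\}.$$

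Integrate against $u^d\mu(du)$ over $u>1/t_{j+1}$. The first term in braces contributes at most $\int|\hat a|^2m_0$. By (4) and the lower bound on the nugget, the second contributes at most $C\tau^2|a|^2$. Using (4) on the left and adding $\tau^2a_i^2\le\tau^2|a|^2$, we obtain $V_{j+1}a_i^2\le C\widetilde W_i\,a^\top\Sigma a$. Thus $P_{ii}\le C\widetilde W_i/V_{j+1}$, which proves the claim.

*Step 3: conclusion.* Since $n_{j-1}=n^{2/J}n_{j+1}$, Steps 1 and 2 bound the total weight of the shells by $O_p(n^{2/J})T_0$. The remaining region $|s|_\infty\le R_{J-2}$ contains $O_p(n^{2/J})$ locations. Applying the Cauchy–Schwarz inequality there,
$$\operatorname{tr}P\le O_p(n^{2/J})\,T_0+O_p(n^{1/J})(\operatorname{tr}P^2)^{1/2}.$$

With probability at least $1-\delta/2$, therefore, at least one of $T_0/\operatorname{tr}P$ and $1/n_e$ exceeds $cn^{-2/J}$. Lemma 3 with $t=\rho_J=n^{-1/(d-\lambda)}$ then gives
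$$B+1/n_e\ge cn^{-2\alpha/d-\varepsilon}.$$
Finally, $\min\{1,B/v+(n_ev)^{-1/2}\}\ge\min\{1,(B+1/n_e)/v\}$, and Lemma 2 completes the proof. ∎

## S5 Data-driven covariances: Proof of Proposition 2

Put $Q_j=\tau_j^2\Sigma_j^{-1}$, so that $0\preceq Q_j\preceq I$ and $\operatorname{tr}Q_j\ge\gamma n$. The number of pairs within distance $t=c_1\rho$ has mean at most $Cc_1^dn$ and variance $O(n)$. For small $c_1$, with probability tending to one, all but at most $\gamma n/2$ locations are $t$-isolated. Condition on such a design. Then $M_j=D_tQ_jD_t$ satisfies $0\preceq M_j\preceq I$ and $\operatorname{tr}M_j\ge\gamma n/2$.

By Lemma 3, $X$ has the law of $c\rho^\alpha D_t\zeta$ plus an independent Gaussian vector, where $\zeta$ is standard normal. Translation cannot increase the centred Gaussian measure of a symmetric convex set (Anderson, 1955). Hence
$$\operatorname{pr}(X^\top Q_jX\le c^2\rho^{2\alpha}\gamma n/4\mid S)\le\operatorname{pr}(\zeta^\top M_j\zeta\le\tfrac12\operatorname{tr}M_j\mid S)\le e^{-\gamma n/32}.$$
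The last step is Chernoff's bound, using $E\exp(-\zeta^\top M_j\zeta/4)\le\exp(-3\operatorname{tr}M_j/16)$. A union bound gives $\min_jX^\top Q_jX\ge cn\rho^{2\alpha}$ with probability tending to one.

Since $g=X-v^{1/2}\eta$,
$$\hat\beta_j-\beta^*-1=\frac{X^\top Q_j\epsilon}{X^\top Q_jX}-\frac{v^{1/2}X^\top Q_j\eta}{X^\top Q_jX}.$$
The square of the second term is at most $v|\eta|^2/X^\top Q_jX$, which is $O_p(v\rho^{-2\alpha})=o_p(1)$ uniformly in $j$.

Given $(S,X)$, the first term is centred normal with variance at most $1/X^\top Q_jX$. Its largest absolute value over $j$ is thus $O_p[\{\log(2J_n)/(n\rho^{2\alpha})\}^{1/2}]=o_p(1)$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

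Bolin, D. and Wallin, J. (2024). Spatial confounding under infill asymptotics. arXiv:2403.18961.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.* 100, 126–136.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

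Dupont, E., Wood, S. N. and Augustin, N. H. (2022). Spatial+: a novel approach to spatial confounding. *Biometrics* 78, 1279–1290.

Gilbert, B., Ogburn, E. L. and Datta, A. (2025). Consistency of common spatial estimators under spatial confounding. *Biometrika* 112. arXiv:2308.12181.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Narcowich, F. J. and Ward, J. D. (1991). Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory* 64, 69–94.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.* 25, 107–125.

Rice, J. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* 4, 203–208.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

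Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 3589–3618.
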